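# Electing Trajectories from Distributed Demonstrations: Federated Inverse Reinforcement Learning under Long Local Training

Claude

*Autonomous unpublished manuscript*

***Abstract*—Federated maximum-likelihood inverse reinforcement learning (F-ML-IRL) trains a reward and a policy on each client, then averages both the reward parameters and the soft Q-functions. Its known guarantee is informative when clients train little between aggregations. We ask what it recovers when they train for a long time, and answer this for arbitrary history-dependent rewards in deterministic episodic tasks. Each local round becomes a projection onto a maximum-margin set, and the server holds two elections. The averaged reward selects the trajectories with the highest discounted approval score, which for single-trajectory clients are the medians of the demonstrations. The averaged Q-function holds a separate vote at each state. The results cover the sampled, single-loop algorithm and, for square-summable step sizes, every round whose total step size diverges. As consequences, the federated reward can yield an optimal policy where centralized maximum likelihood only matches the average demonstrator, and the two aggregates can prescribe opposite actions round after round. Determinism is essential: with one random transition, one demonstration can override any majority.**

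***Index Terms*—Inverse Reinforcement Learning, Federated Learning, Implicit Bias, Approval Voting, Maximum Principle**

## I. Introduction

Inverse Reinforcement Learning (IRL) explains observed behavior by a reward function. When the demonstrations belong to clients who cannot share them, the reward must be learned in a federated way. Jiang, Hong, Imani, Bastian and Lan [1] proposed F-ML-IRL for this purpose. Each client alternates soft policy improvement with a sampled reward update. Every $T$ steps, a server performs a *dual aggregation*, averaging the reward parameters and the Q-functions separately.

After $M$ rounds, with step sizes decaying at exponent $\sigma$, the policy bound stated in [1] contains the term $\mathcal O(M^{-\sigma}T^{1-\sigma})$. This is the order of the total step size taken within one round. The bound says nothing when that quantity is large, which is the regime where local computation is cheap and communication is scarce. This leaves a natural question:

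*What do the two halves of dual aggregation recover when clients train for a long time?*

The usual answer in federated optimization is the average of the local optima. It is unavailable here, because a client with few demonstrations has no local optimum. Its likelihood keeps improving as its reward diverges, and different clients diverge in incompatible directions. The experiments of [1] use a single trajectory per client.

We answer the question for tree-structured Markov Decision Processes (MDPs) with tabular rewards. These describe every finite deterministic episodic task with a fixed start and history-dependent rewards, including token-by-token text generation. Our contributions are as follows:

- We find the limit of F-ML-IRL as $T\to\infty$. The reward, divided by $\log T$, follows averaged projections onto maximum-margin sets, even when these sets are disjoint (Theorem 1).
- We identify the voting rules that the two aggregates implement. The winners under the reward depend only on *which* trajectories each client holds, and they are the same in every round (Theorem 2).
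- We show that centralized ML-IRL, presented as an upper bound in [1], can be strictly beaten. We also show that the aggregated policy can contradict the aggregated reward (Corollaries 1 and 2).
- We prove that a single random transition can destroy the election (Theorem 3).

Section II discusses earlier work, and Section III defines the model. Section IV contains the results and proofs, Section V works out two consequences, and Section VI concludes.

## II. Background and Related Works

### A. Centralized and Federated IRL

ML-IRL [2] fits the entropy-regularized behavior model of [3] with single-loop updates. Maximum Margin Planning [4] instead requires a demonstration to beat every alternative by a prescribed loss. Our limit links the two, with a loss determined by the discount factor. In the federated setting, [1] studies stationarity for the pooled likelihood. Millard and Baheri [5] analyze one-shot reward fusion, assuming that every local reward is already close to a common one. Neither work identifies the output under long local training on conflicting data.

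### B. Local Steps and Implicit Bias

Local steps are known to move the fixed points of federated methods [6]. On separable data, gradient descent diverges logarithmically in the maximum-margin direction [7]. That theorem fixes the starting point. It therefore does not describe rounds after the first, where the starting point is as large as the displacement.

The closest work is by Zhu, Vardhan and Mazumdar [8], who study local gradient descent on *globally separable* data. They model very many local steps by exactly solved, weakly regularized local problems and obtain parallel projections. A sequential counterpart appears in [9]. The projection viewpoint comes from these papers. We derive it for the actual unregularized stochastic iterates on trees, allow inconsistent clients, and determine which trajectories win.

For Theorem 3, the relevant precedent is the linear escape of gradient descent on a single convex function whose gradient stays away from zero [10].

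### C. Aggregation and Voting

It is known that combining soft Q-functions differs from combining rewards [11], and that token-level ensembles differ from string-level ensembles [12]. Preference learning can implement the Borda rule [13]. Low-temperature sampling can beat demonstrators through majority voting [14], whereas here the sharpening comes from local training alone. Approval voting is studied in [15]. Our main tool is the classical maximum principle for electrical networks [16].

## III. Federated IRL with Long Local Training

### A. Problem Statement

Fix a finite action set $\mathcal A$ with $|\mathcal A|\ge2$, a horizon $H$, and a discount $\gamma\in(0,1)$. States are words of length at most $H$. An episode starts at the empty word, action $a$ leads from $s$ to $sa$, and the episode ends at a leaf $w\in W=\mathcal A^H$. We identify leaves with trajectories and write $s\preceq w$ when $s$ is a prefix of $w$.

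The parameter $\theta$ assigns a reward $\theta(s,a)$ to each edge. Define the feature vector, return and return gap of $w$ by
$$x_w(s,a)=\gamma^{|s|}\mathbf 1\{sa\preceq w\},\qquad R_\theta(w)=\langle\theta,x_w\rangle,\qquad G_\theta(w)=\max_{w'}R_\theta(w')-R_\theta(w).\tag{1}$$

Let $\mu(\pi)$ be the expected feature vector of a policy $\pi$, and $Q^\pi_\theta$ its soft Q-function. Its soft value $V^\pi(\theta)$ equals $\langle\theta,\mu(\pi)\rangle$ plus its discounted entropy, which lies in $[0,H\log|\mathcal A|]$.

The soft-optimal policy $\pi_\theta$ has Q-function $Q_\theta$, value $V(\theta)=\max_\pi V^\pi(\theta)$ and trajectory law $P_\theta$. The function $V$ is smooth and convex, with $\nabla V(\theta)=\mu(\pi_\theta)$. The policy $\pi_\theta$ and its state values $V_\theta(s)$, which vanish on $W$, are characterized by the soft Bellman equation
$$\log\pi_\theta(a|s)=\theta(s,a)+\gamma V_\theta(sa)-V_\theta(s).\tag{2}$$
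Telescoping (2) gives
$$c_\theta(w):=-\sum_{t<H}\gamma^t\log\pi_\theta(w_{t+1}|w_{1:t})=V(\theta)-R_\theta(w),\qquad 0\le c_\theta-G_\theta\le H\log|\mathcal A|.\tag{3}$$

Client $i\in\{1,\dots,N\}$ holds a finite dataset with empirical law $\hat p_i$, support $Y_i\subseteq W$ and mean feature vector $\hat x_i$. Its negative discounted log-likelihood is
$$f_i(\theta)=\sum_y\hat p_i(y)c_\theta(y)=V(\theta)-\langle\theta,\hat x_i\rangle.\tag{4}$$
Centralized ML-IRL minimizes $\frac1N\sum_if_i$.

### B. The F-ML-IRL Algorithm

We recall Algorithm 1 of [1]. In round $m=0,1,\dots$, each client starts from $(\theta_0,\pi_0)=(\bar\theta_m,\bar\pi_m)$. For $k=0,\dots,T-2$ it computes
$$Q_k=Q^{\pi_k}_{\theta_k},\qquad \pi_{k+1}(\cdot|s)\propto e^{Q_k(s,\cdot)},\qquad \theta_{k+1}=\theta_k+\alpha_{m,k}\,g_k.\tag{5}$$
Here $g_k=x_y-x_w$, where $y\sim\hat p_i$ and $w$ is a rollout of $\pi_{k+1}$. The server then sets
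$$\bar\theta_{m+1}=\frac1N\sum_i\theta^i_{T-1},\qquad \bar\pi_{m+1}(\cdot|s)\propto\exp\Big(\frac1N\sum_iQ^i_{T-2}(s,\cdot)\Big).\tag{6}$$

The step sizes are $\alpha_{m,k}=\alpha_\star(1+mT+k)^{-\sigma}$ with $\alpha_\star>0$ and $\sigma\in[0,1)$. This is the schedule of [1], shifted by one so that the first step is defined, and extended to include constant steps. Put
$$\tau_m=\sum_{k=0}^{T-2}\alpha_{m,k}\asymp T^{1-\sigma}(m+1)^{-\sigma},\qquad L_m=\log(1+\tau_m).\tag{7}$$

### C. Ballots and Winners

Let $\mathcal T_i$ be the set of prefixes of trajectories in $Y_i$. Client $i$ *approves* the states in $\mathcal T_i$. Let $n(s)$ be the fraction of clients who approve $s$, and let $d_i(s)$ be the length of the longest prefix of $s$ in $\mathcal T_i$. Define
$$\rho_i(s)=\gamma^{d_i(s)}\mathbf 1\{s\notin\mathcal T_i\},\qquad D(s)=\frac1N\sum_i\rho_i(s),\qquad \Delta(w)=D(w)-\min_{W}D.\tag{8}$$
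A *winner* is a leaf with $\Delta(w)=0$. If client $i$ holds one trajectory, then $\rho_i(w)$ is the ultrametric distance from $w$ to it, namely $\gamma$ raised to the time of first disagreement. With such clients the winners are the medians of the demonstrations.

The definitions give
$$D(sa)=D(s)+\gamma^{|s|}\big(n(s)-n(sa)\big).\tag{9}$$
Summing along $w$ shows that the winners maximize the *discounted approval score*
$$1-D(w)=(1-\gamma)\sum_{t=1}^{H-1}\gamma^{t-1}n(w_{1:t})+\gamma^{H-1}n(w).\tag{10}$$
Every winner has $n(w)>0$. Otherwise, a demonstration extending its longest approved prefix would score higher.

Finally, for $L\ge0$ let $\Pi_i^L$ be the Euclidean projection onto the margin set
$$\{u:\ R_u(y)-R_u(w)\ge L\rho_i(w)\ \text{ for all }y\in Y_i,\ w\in W\}.\tag{11}$$
This set is nonempty, since it contains the reward that charges $L$ for leaving $\mathcal T_i$ and is zero elsewhere. For $L>0$, clients with different supports have disjoint margin sets.

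## IV. Theoretical Analysis

We give the assumptions and three lemmas, then the main theorems and their proofs. The client index is dropped when one client is fixed, and within a round we write $\alpha_k$ for the step size.

### A. Assumptions

**Assumption 1** (Fixed Instance). *The tree, $\gamma$, the datasets, $\bar\theta_0$, $\alpha_\star$ and $\sigma$ do not depend on $T$.*

The letter $C$ denotes constants that depend only on these objects, and also on $m$ in statements where $m$ is fixed.

**Assumption 2** (Long Local Training). *We let $T\to\infty$ in one of two settings:*

*(A) $\sigma\in(1/2,1)$, the datasets are arbitrary, and $m=m(T)$ is any sequence with $\tau_m\to\infty$;*

*(B) $\sigma\in[0,1/2]$, each client holds one trajectory, and $m$ is fixed.*

The symbols $\mathcal O_P$ and $o_P$ refer to the sampling in (5).

### B. Important Lemmas

The first lemma is a finite-horizon form of the tracking argument in [2].

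**Lemma 1** (Policy Tracking). *Let $e_k=\|Q_k-Q_{\theta_k}\|_\infty$ and $\epsilon_k=V(\theta_k)-V^{\pi_{k+1}}(\theta_k)$. For every $(\theta_0,\pi_0)$ and every $k\ge H$,*
$$\epsilon_k\le e_k\le C\sum_{j=k-H}^{k-1}\alpha_j\|g_j\|.\tag{12}$$

*Proof:* The soft policy improvement theorem [17] states that $Q^{\pi_{k+1}}_{\theta_k}\ge Q_k$. Hence, under $\theta_k$, the soft value of $\pi_{k+1}$ at $s$ is at least $\log\sum_ae^{Q_k(s,a)}$. It is at most $\log\sum_ae^{Q_{\theta_k}(s,a)}$. Log-sum-exp is 1-Lipschitz in the supremum norm, so $\epsilon_k\le e_k$.

Both $Q_\theta$ and $Q^\pi_\theta$ are Lipschitz in $\theta$, uniformly in $\pi$. The Q-error at $(s,a)$ in step $k+1$ is therefore at most $C\alpha_k\|g_k\|$ plus $\gamma$ times the largest Q-error at state $sa$ in step $k$. This recursion reaches a leaf, where there is no error, within $H$ steps. ∎

**Lemma 2** (Comparison). *Let $Y\subseteq B\subseteq W$ and $\delta,\kappa\ge0$. Suppose $\theta'=\theta-\sum_w\nu_wx_w$, where $\sum_w\nu_w=0$ and $\nu_w\le\kappa$ for $w\notin B$. Then $\psi=G_{\theta'}-G_\theta$ satisfies*
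$$\max_W(\psi-\delta\rho)\le\max_B(\psi-\delta\rho)+C\kappa.\tag{13}$$

*Proof:* Moving the positive coefficients outside $B$ to one leaf of $Y$ changes $\psi$ by at most $C\kappa$. We may thus assume $\kappa=0$.

Let $\nu(s)=\sum_{w\succeq s}\nu_w$. For some constant $b$,
$$\psi(w)=b+\sum_{t<H}\gamma^{2t}\nu(w_{1:t+1}).$$
Extend $\psi$ to every state $s$ by summing only over $t<|s|$. Give the edge $(s,sa)$ conductance $\gamma^{-2|s|}$. Let $\mathcal L\phi(s)$ be the conductance-weighted sum of $\phi(s')-\phi(s)$ over the neighbors $s'$ of $s$. Then $\mathcal L\psi=0$ at every non-leaf, including the root, and $\mathcal L\psi(w)=-\nu_w\ge0$ at leaves outside $B$.

Define a barrier by $h=0$ on $Y$ and $h(s)=\gamma^{d(s)}$ at all other states, so that $h=\rho$ on $W$. A state outside $\mathcal T$ has the same value as all its neighbors, so $\mathcal Lh=0$ there. At the root $h$ is maximal, so $\mathcal Lh\le0$. A state $s\in\mathcal T$ of depth $t\in[1,H-1]$ has value $\gamma^t$. None of its children has a larger value, and one has value at most $\gamma^{t+1}$. Hence
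$$\mathcal Lh(s)\le\gamma^{-2(t-1)}(\gamma^{t-1}-\gamma^t)-\gamma^{-2t}(\gamma^t-\gamma^{t+1})=-(1-\gamma)^2\gamma^{-t}\le0.$$

Thus $\mathcal L(\psi-\delta h)\ge0$ at every state outside $B$. If such a state maximizes $\psi-\delta h$, so do its neighbors. Since the tree is connected, the maximum is attained on $B$. ∎

**Lemma 3** (Projection). *Let $u=\Pi^L\theta$ and $B^*=\{w:G_u(w)=L\rho(w)\}\supseteq Y$. Then $u=\theta-\sum_w\nu^*_wx_w$, where $\nu^*$ sums to zero, is nonnegative outside $Y$, and vanishes outside $B^*$. Moreover,*
$$L\rho(w)\le G_u(w)\le L\rho(w)+\mathbf 1\{w\notin Y\}\,G_\theta(w).\tag{14}$$

*Proof:* Feasibility gives $G_u=0$ on $Y$ and the lower bound. The optimality conditions give $u=\theta+\sum\lambda_{yw}(x_y-x_w)$, with $\lambda\ge0$ supported on the tight constraints. This is the stated representation. On $B^*$ we have $G_u-G_\theta\le L\rho$. Lemma 2, with $\delta=L$ and $\kappa=0$, extends this inequality to $W$. ∎

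### C. Main Results

**Theorem 1** (Limit Dynamics). *Let $u_0=0$ and $u_{j+1}=\frac1N\sum_i\Pi^1_iu_j$. Under Assumptions 1–2, with $m$ fixed,*
$$\bar\theta_{m+1}=(1-\sigma)(\log T)\,u_{m+1}+\mathcal O_P\big(\sqrt{\log T}\big).\tag{15}$$

**Theorem 2** (Two Elections). *Under Assumptions 1–2 the following hold, with $\Delta(w)/0=\infty$.*

*(i) For the aggregated reward and every $w\in W$,*
$$\Delta(w)-o_P(1)\le\frac{G_{\bar\theta_{m+1}}(w)}{L_m}\le\frac{\Delta(w)}{n(w)}+o_P(1).\tag{16}$$
*In particular, $P_{\bar\theta_{m+1}}(w)\le\tau_m^{-\Delta(w)+o_P(1)}$, so the policy of the aggregated reward concentrates on the winners.*

*(ii) For the aggregated policy and every non-leaf $s$,*
$$\bar\pi_{m+1}(a|s)\propto\exp\Big(L_m\big[n(sa)-\zeta(sa)+o_P(1)\big]\Big),\tag{17}$$
*where the deterministic corrections $\zeta$, which may depend on $T$ and $m$, satisfy*
$$0\le\zeta(sa)\le\gamma^{-|s|}\big(1-n(sa)\big)\min_{w\succeq sa}\frac{\Delta(w)}{n(w)}.$$

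*For $m=0$, the left inequality in (16) is an equality and $\zeta=0$.*

**Remarks:** The recursion in Theorem 1 is unit-step gradient descent on half the mean squared distance to the margin sets. Thus a maximum-margin objective has replaced the likelihood, and the frequencies within each dataset have disappeared.

The two aggregates use the approval shares $n$ in different ways. By (10), the averaged reward treats them as rewards and plans ahead. By (17), the averaged Q-function initially treats them as action values and takes the most approved action at each state. Later rounds add a correction that vanishes along winning trajectories.

The proofs use nothing about the inherited policy. Theorem 1 and Theorem 2(i) therefore also hold when only rewards are aggregated.

We first show that a long gradient flow is a projection (Lemma 4). We then iterate over rounds (Lemma 5), and finally restore the sampling and the one-step policy updates (Lemma 6).

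#### 1) One Long Local Round

Consider the flow
$$\dot\vartheta=-\nabla f(\vartheta)=-\sum_w\big(P_\vartheta(w)-\hat p(w)\big)x_w.\tag{18}$$

**Lemma 4** (Flow Is Projection). *Let $L=\log(1+\tau)$ and $\Lambda=2+L+f(\vartheta(0))$. If $\tau\ge\Lambda^2$, then $\|\vartheta(\tau)-\Pi^L\vartheta(0)\|\le C\log\Lambda$.*

*Proof:* Write $\pi_t,P_t,c_t,G_t$ for the quantities at $\vartheta(t)$, and let $\ell(t)=\log(1+t)$.

**Step 1: Every margin is nearly attained.** Let $\hat p(s)=\sum_{y\succeq s}\hat p(y)$ and $\hat\pi(a|s)=\hat p(sa)/\hat p(s)$. Up to an additive constant, $f$ equals
$$F(\theta)=\sum_{s\in\mathcal T,\ |s|<H}\gamma^{|s|}\hat p(s)\,\mathrm{KL}\big(\hat\pi(\cdot|s)\,\|\,\pi_\theta(\cdot|s)\big).$$

Construct a policy $\pi'$ from $\pi_0$ as follows. At each non-leaf $s\in\mathcal T$, divide the probabilities of the actions leaving $\mathcal T$ by $1+\tau$, and distribute the remaining mass according to $\hat\pi$. Change nothing at other states.

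Put $z=\vartheta(0)+\log\pi'-\log\pi_0$. By (2), $\pi_z=\pi'$, so $F(z)\le C/\tau$. Also $\|z-\vartheta(0)\|\le C\Lambda$, because $-\log\pi_0(a|s)\le Cf(\vartheta(0))$ whenever $sa\in\mathcal T$. The standard bound for convex gradient flows now gives
$$F(\vartheta(t))\le F(z)+\frac{\|z-\vartheta(0)\|^2}{2t}\le\frac{C\Lambda^2}{t},\qquad 0<t\le\tau.\tag{19}$$

If $a$ leaves $\mathcal T$ at $s$, the KL term at $s$ is at least $-\log(1-\pi_t(a|s))\ge\pi_t(a|s)$. Hence $\pi_t(a|s)\le C\Lambda^2/(1+t)$. For $w\notin Y$, the action by which $w$ leaves $\mathcal T$ has weight $\rho(w)$ in (3). Therefore
$$G_t(w)\ge\ell(t)\rho(w)-C\log\Lambda\qquad\text{for all }w\in W,\ t\in[0,\tau].\tag{20}$$
For $t\ge\Lambda^2$, (19) also gives $-\log\pi_t(a|s)\le C$ whenever $sa\in\mathcal T$. In particular, $G_\tau\le C$ on $Y$.

**Step 2: A constraint that was ever active is nearly tight at the end.** Call $w\notin Y$ *active* at time $t$ if $P_t(w)\ge1/(L(1+t))$. In that case $-\log P_t(w)\le\ell(t)+\log L$, and we claim
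$$G_t(w)\le\ell(t)\rho(w)+C\log\Lambda.\tag{21}$$
For $t\le\Lambda^2$, this follows from $G_t(w)\le-\log P_t(w)\le C\log\Lambda$. For $t\ge\Lambda^2$, the terms of $c_t(w)$ before $w$ leaves $\mathcal T$ are bounded. The remaining terms have weights at most $\rho(w)$, so they sum to at most $-\rho(w)\log P_t(w)$. This proves (21).

Let $E$ be the set of leaves that are active at some time in $[0,\tau]$. For $w\in E$, let $t_w$ be the last such time. We show that
$$G_\tau(w)\le L\rho(w)+C\log\Lambda\qquad\text{for }w\in Y\cup E.\tag{22}$$
This holds on $Y$. Order $E$ by nonincreasing $t_w$ and use induction. Given $w\in E$, let $B$ consist of $Y$ and the predecessors of $w$. By (18),
$$\vartheta(\tau)=\vartheta(t_w)-\sum_{w'}\nu_{w'}x_{w'},\qquad \nu_{w'}=\int_{t_w}^\tau\big(P_t(w')-\hat p(w')\big)\,dt.$$
Leaves outside $B$ are inactive after $t_w$, so their coefficients are at most $\ell(\tau)/L=1$. On $B$, the induction hypothesis and (20) give
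$$G_\tau-G_{t_w}\le\big(L-\ell(t_w)\big)\rho+C\log\Lambda.$$
Lemma 2 extends this inequality to $w$. Adding (21) at time $t_w$ gives (22) for $w$. The constant increases at most $|W|$ times in the induction.

**Step 3: Identification of the endpoint.** Let $u=\Pi^L\vartheta(0)$, with $\nu^*$ and $B^*$ as in Lemma 3. Now put $\nu_w=\int_0^\tau(P_t(w)-\hat p(w))\,dt$, so that
$$\vartheta(\tau)=u-\sum_w(\nu_w-\nu_w^*)x_w.$$

Outside $Y\cup E$ we have $\nu-\nu^*\le1$. On $Y\cup E$, (22) and (14) give $G_\tau-G_u\le C\log\Lambda$. By Lemma 2 with $\delta=0$, this holds on all of $W$.

Conversely, $\nu^*-\nu\le0$ outside $B^*$, and (20) gives $G_u-G_\tau\le C\log\Lambda$ on $B^*$. By Lemma 2, this too holds on all of $W$.

Hence the oscillation of $w\mapsto\langle\vartheta(\tau)-u,x_w\rangle$ is at most $C\log\Lambda$. The vector $\vartheta(\tau)-u$ lies in the span of the differences $x_w-x_{w'}$, and on that span this oscillation is a norm. ∎

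#### 2) Repeated Aggregation

Define a deterministic version of the algorithm, starting from $\bar\vartheta_0=\bar\theta_0$. Let $\vartheta^i_{j+1}$ be the endpoint of client $i$'s flow, run from $\bar\vartheta_j$ for time $\tau_j$, and let $\bar\vartheta_{j+1}=\frac1N\sum_i\vartheta^i_{j+1}$. From here on, $G_j$ and $G^i_{j+1}$ denote the gaps at $\bar\vartheta_j$ and $\vartheta^i_{j+1}$.

**Lemma 5** (Stability of the Winners). *If $L_m$ is sufficiently large, then for all $i$ and $w$,*
$$-C\log L_m\le G^i_{m+1}(w)-L_m\rho_i(w)\le\mathbf 1\{w\notin Y_i\}G_m(w)+C\log L_m,\tag{23}$$
$$\max\{G_m(w),G_{m+1}(w)\}\le L_m\frac{\Delta(w)}{n(w)}+C\log L_m,\tag{24}$$
$$G_{m+1}(w)\ge L_m\Delta(w)-C\log L_m.\tag{25}$$
*The constants and the threshold on $L_m$ do not depend on $m$ or $T$.*

*Proof:* By (7), $0\le L_j-L_{j+1}\le C$. We show by induction on $j\le m$ that $G_j(w)\le4NL_j$ whenever $n(w)>0$. This holds for $j=0$.

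If it holds for $j$, then $f_i(\bar\vartheta_j)\le CL_j$ by (3), so Lemma 4 applies in round $j$. Together with (14), it gives (23) for round $j$, with error $\eta_j=C\log L_j$.

Let $\bar G=\frac1N\sum_iG^i_{j+1}$. Averaging over clients gives
$$L_jD-\eta_j\le\bar G\le L_jD+(1-n)G_j+\eta_j.$$
Returns are linear in the reward, so $G_{j+1}=\bar G-\min_W\bar G$. Consequently
$$G_{j+1}(w)\le L_j\Delta(w)+\big(1-n(w)\big)G_j(w)+2\eta_j.\tag{26}$$
If $n(w)>0$, then $n(w)\ge1/N$. Since $\Delta\le1$ and $2\eta_j\le L_j$, the right side is at most $(4N-2)L_j\le4NL_{j+1}$. This completes the induction and proves (23).

Unrolling (26), with $L_j\le L_m+C(m-j)$, gives (24). For a winner $w^\circ$, (24) gives $G_m(w^\circ)\le C\log L_m$. Therefore
$$G_{m+1}(w)\ge\bar G(w)-\bar G(w^\circ)\ge L_m\Delta(w)-G_m(w^\circ)-2\eta_m,$$
which is (25). ∎

Now suppose that $m$ is fixed, and put $L=(1-\sigma)\log T$. Then $L_j=L+\mathcal O(1)$ for $j\le m$. Projections are nonexpansive and satisfy $\Pi^{L_j}_i\theta=L_j\Pi^1_i(\theta/L_j)$. Induction with Lemma 4 therefore gives
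$$\vartheta^i_{j+1}=L\,\Pi^1_iu_j+\mathcal O(\log L),\qquad \bar\vartheta_{j+1}=Lu_{j+1}+\mathcal O(\log L).\tag{27}$$

#### 3) Sampling and Bi-level Errors

**Lemma 6** (Iterates Follow the Flow). *Under Assumptions 1–2, the final local iterates of round $m$ satisfy $\mathbb E\|\theta^i_{T-1}-\vartheta^i_{m+1}\|^2\le CL_m$.*

*Proof:* Fix a client and a round $j\le m$, and let $\vartheta$ be the corresponding deterministic flow. Put $t_k=\sum_{l<k}\alpha_l$, $\xi_k=\theta_k-\vartheta(t_k)$ and $\mu_k=\mu(\pi_{k+1})$. For every $z$,
$$V(\theta_k)\ge V(z)+\langle\nabla V(z),\theta_k-z\rangle,\qquad V(z)\ge V^{\pi_{k+1}}(z)=V(\theta_k)-\epsilon_k+\langle\mu_k,z-\theta_k\rangle.$$
Adding these gives $\langle\theta_k-z,\nabla V(z)-\mu_k\rangle\le\epsilon_k$.

Interpolate the iterates linearly. Since $g_k$ and $\dot\vartheta$ are bounded,
$$\|\xi_{k+1}\|^2-\|\xi_k\|^2\le2\int_{t_k}^{t_{k+1}}\big\langle\theta_k-\vartheta(t),\,g_k-\dot\vartheta(t)\big\rangle\,dt+C\alpha_k^2\|g_k\|.$$
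Given the past, $g_k-\dot\vartheta(t)$ has mean $\nabla V(\vartheta(t))-\mu_k$. The integral therefore has conditional mean at most $\alpha_k\epsilon_k$.

The step sizes are nonincreasing, so (12) gives $\sum_{k\ge H}\alpha_k\epsilon_k\le C\sum_k\alpha_k^2\|g_k\|$. The first $H$ steps change $\xi$ by at most $C\alpha_{j,0}$. Let $r_j$ and $r^i_j$ be the root-mean-square norms of $\xi$ at the start and end of the round. Then $r_0=0$, $r_{j+1}\le\max_ir^i_j$, and
$$(r_j^i)^2\le(r_j+C\alpha_{j,0})^2+C\,\mathbb E\sum_k\alpha_k^2\|g_k\|.\tag{28}$$

In setting (A), induction on (28) gives
$$r^i_m\le C\sum_{j\le m}\alpha_{j,0}+C\Big(\sum_{j,k}\alpha_{j,k}^2\Big)^{1/2}.$$
The second term is bounded because $\sigma>1/2$. The first is at most $C(1+T^{-\sigma}m^{1-\sigma})$. It is also bounded, because $\tau_m\to\infty$ forces $m\le T$ for large $T$.

In setting (B), let $y$ be the client's trajectory. Every nonzero $g_k$ satisfies $\langle g_k,x_y\rangle\ge\gamma^{2H-2}$. As in the perceptron mistake bound,
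$$\sum_k\alpha_k\|g_k\|\le C\langle\theta_{T-1}-\theta_0,x_y\rangle\le C\big(\|\xi_{T-1}\|+\|\xi_0\|+L_j\big),$$
where (27) bounds the displacement of the flow. Thus (28) becomes
$$(r^i_j)^2\le(r_j+C)^2+C(r^i_j+r_j+L_j).$$
Induction over the fixed number of rounds gives $r^i_m=\mathcal O(\sqrt{L_m})$. ∎

#### 4) Proofs of the Main Theorems

*Proof of Theorem 1:* Combine (27) with Lemma 6. ∎

*Proof of Theorem 2:* Gaps are Lipschitz in $\theta$, so (16) follows from (24), (25) and Lemma 6. The probability bound follows from $-\log P_\theta\ge c_\theta\ge G_\theta$. For $m=0$, use (26) and $G_0=\mathcal O(1)$ to obtain equality on the left of (16).

For (ii), extend gaps to states by $G_\theta(s)=\min_{w\succeq s}G_\theta(w)$. Soft and unregularized optimal values differ by at most $H\log|\mathcal A|$. Hence
$$Q_\theta(s,a)=b_\theta(s)-\gamma^{-|s|}G_\theta(sa)+\mathcal O(1)$$
for a term $b_\theta(s)$ that does not depend on $a$. By Lemmas 1 and 6, $Q^i_{T-2}=Q_{\vartheta^i_{m+1}}+o_P(L_m)$.

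If $sa\in\mathcal T_i$, some leaf of $Y_i$ lies below $sa$. Otherwise $\rho_i$ is constant below $sa$. In both cases (23) gives
$$-o(L_m)\le G^i_{m+1}(sa)-L_m\rho_i(sa)\le\mathbf 1\{sa\notin\mathcal T_i\}\,G_m(sa)+o(L_m).$$
Average over $i$, and bound $G_m(sa)$ by (24), or by $\mathcal O(1)$ when $m=0$. Up to a term independent of $a$, the averaged Q-function equals
$$-L_m\big[\gamma^{-|s|}D(sa)+\zeta(sa)+o_P(1)\big],$$
with $\zeta$ in the stated range. Substituting (9) gives (17). ∎

### D. One Random Transition

We now modify the tree at a single leaf $w^\dagger$. After $w^\dagger$, nature draws one of two outcomes, with probabilities $q\in(1/2,1)$ and $1-q$. Each outcome has its own reward parameter, paid at time $H$. As in [1], the update $g_k$ uses the realized features of the two episodes. The symbols $x_{w^\dagger}$ and $R_\theta(w^\dagger)$ now denote expectations over the outcome.

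**Theorem 3** (One Demonstration Overrides Any Majority). *Suppose client 1 holds a single episode, consisting of $w^\dagger$ and the likelier outcome. Suppose the other clients hold arbitrary datasets that avoid $w^\dagger$. Let $\lambda=\gamma^{2H}(1-q)(2q-1)$. Under Assumption 1, for every $\sigma\in[0,1)$, every fixed $m$ and every $w\ne w^\dagger$, as $T\to\infty$,*
$$R_{\bar\theta_{m+1}}(w^\dagger)-R_{\bar\theta_{m+1}}(w)\ge\frac{\lambda\tau_m}{N}-\mathcal O_P(\sqrt{\tau_m}).\tag{29}$$

*Proof:* Let $\mathcal N=\{\theta:G_\theta(w^\dagger)=0\}$, a closed convex cone. The vector $v=\hat x_1-x_{w^\dagger}$ equals $\gamma^H(1-q)(1,-1)$ on the two new coordinates and vanishes elsewhere. Thus $R_v(w^\dagger)=\lambda$ and $R_v(w)=0$ for $w\ne w^\dagger$, so $v\in\mathcal N$.

Among the inner products $\langle x_w,x_{w'}\rangle$, the modification only increases $\|x_{w^\dagger}\|^2$. This amounts to lowering one conductance in Lemma 2, and the case $\delta=0$ of that lemma holds for any positive conductances. Lemma 3, with $Y=\{w^\dagger\}$ and $L=0$, therefore still applies. It shows that the projection $z_k$ of $\theta_k$ onto $\mathcal N$ satisfies $G_{z_k}\le G_{\theta_k}$.

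Lemma 1 is unchanged. Since entropies are bounded, it gives $\max_WR_{\theta_k}-\langle\theta_k,\mu_k\rangle\le C$ for $k\ge H$.

For a client $i\ge2$ it follows that
$$\langle\theta_k-z_k,\hat x_i-\mu_k\rangle\le C+\sum_y\hat p_i(y)\big(G_{z_k}(y)-G_{\theta_k}(y)\big)\le C.$$
Hence $\operatorname{dist}(\theta_k,\mathcal N)^2$ grows in conditional mean by at most $C\alpha_k$ per step.

For client 1, the vector $\xi_k=\theta_k-z_0-t_kv$ has conditional mean increment $\alpha_k(x_{w^\dagger}-\mu_k)$. Since $z_0+t_kv\in\mathcal N$,
$$\langle\xi_k,x_{w^\dagger}-\mu_k\rangle\le\langle\theta_k,x_{w^\dagger}-\mu_k\rangle\le C.$$
Hence $\|\xi_k\|^2$ also grows in conditional mean by at most $C\alpha_k$ per step.

The first $H$ steps move every iterate by $\mathcal O(1)$. Averaging over clients and using the convexity of $\mathcal N$, we obtain
$$\mathbb E\operatorname{dist}\big(\bar\theta_{m+1}-\tau_mv/N,\ \mathcal N\big)^2\le C\,\mathbb E\operatorname{dist}(\bar\theta_m,\mathcal N)^2+C\tau_m.$$
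Adding a positive multiple of $v$ does not increase the distance to $\mathcal N$. By induction on $m$, the left side is $\mathcal O(\tau_m)$, and (29) follows. ∎

The cause is that, with a random transition, $V(\theta)-\langle\theta,\hat x_1\rangle$ is no longer a negative log-likelihood and is unbounded below. Client 1 then contributes a term of order $\tau_m$, whereas the votes in Theorem 2 have order $\log\tau_m$.

## V. Evaluations on Solvable Instances

We return to deterministic trees and evaluate the two elections analytically.

### A. Comparison with Centralized ML-IRL

As in [1], suppose the demonstrators share a reward but differ in expertise. Let $\theta^\star$ be a reward whose undiscounted return has a unique maximizer $y^\star$. Client $i$ holds one trajectory $y_i$, drawn independently from $P_{\beta_i\theta^\star}$. The expertise levels $\beta_i$ are arbitrary numbers in a fixed compact interval of $(0,\infty)$.

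**Corollary 1.** *There are $\gamma_0<1$ and $c_0>0$, independent of $N$, such that for every $\gamma\in(\gamma_0,1)$ the following hold with probability at least $1-|W|e^{-c_0N}$ over the data.*

*(i) Under Assumptions 1–2, $P_{\bar\theta_{m+1}}(y^\star)\to1$ in probability, and $y^\star$ is optimal for $\theta^\star$.*

*(ii) Along every minimizing sequence for $\frac1N\sum_if_i$, the expected true return of $\pi_\theta$ tends to a value at least $c_0$ below the optimum.*

*Proof:* At $\gamma=1$, (3) gives $P_{\beta_i\theta^\star}(w)\propto e^{\beta_iR_{\theta^\star}(w)}$, and (8) gives $\mathbb E\rho_i(w)=1-P_{\beta_i\theta^\star}(w)$. Consider the $|W|$ quantities
$$\mathbb E[\rho_i(w)-\rho_i(y^\star)]\quad(w\ne y^\star),\qquad \mathbb E\,G_{\theta^\star}(y_i).$$
At $\gamma=1$ they are bounded below by a positive constant, uniformly in $\beta_i$. By continuity this persists for $\gamma$ near 1, where $y^\star$ also remains optimal.

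By Hoeffding's inequality and a union bound, all the corresponding averages over clients exceed some $c_0>0$ with the stated probability. On this event $y^\star$ is the unique winner, and (i) follows from Theorem 2.

Along a minimizing sequence, the KL terms of $F$ for the pooled data tend to zero. Hence $P_\theta$ tends to the pooled empirical law, whose mean gap is at least $c_0$. This proves (ii). ∎

The federated reward thus yields a policy better than every demonstrator's, without any information about their expertise.

### B. Disagreement between the Two Aggregates

**Corollary 2.** *Let $\mathcal A=\{0,1\}$, $H=2$ and $\gamma\in(2/3,1)$. Suppose three clients hold $00$, three hold $01$, and four hold $10$. Under Assumptions 1–2, at the root $\varnothing$,*
$$\pi_{\bar\theta_{m+1}}(1|\varnothing)\to1\qquad\text{and}\qquad\bar\pi_{m+1}(0|\varnothing)\to1\qquad\text{in probability}.$$

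*Proof:* We have $D(00)=D(01)=0.4+0.3\gamma$, $D(10)=0.6$ and $D(11)=0.6+0.4\gamma$. The unique winner is $10$, which gives the first limit.

For the second, $n(0)=0.6$, $n(1)=0.4$ and $\Delta(00)/n(00)=\gamma-2/3<1/3$. Thus $\zeta(0)<2/15$, and
$$n(0)-\zeta(0)>\tfrac7{15}>\tfrac6{15}\ge n(1)-\zeta(1).$$
The claim follows from (17). ∎

In this example the server broadcasts a reward together with a policy that almost never takes the action favored by that reward. In setting (A), further rounds do not remove the conflict as long as $\tau_m\to\infty$.

## VI. Conclusions

On deterministic trees, long local training turns F-ML-IRL into averaged maximum-margin projections. The aggregated reward elects the trajectories with the highest discounted approval, while the aggregated Q-function votes state by state. The outcome can beat centralized maximum likelihood, but the two aggregates can disagree, and one random transition can hand the decision to one client.

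These results are asymptotic. The constants depend on the size of the tree and the relevant scale is $\log T$, so we do not claim to explain the small-$T$ MuJoCo experiments of [1]. For $\sigma\le1/2$, Theorems 1 and 2 cover only single-trajectory clients and a fixed number of rounds. Removing that restriction, and treating rewards that share parameters across histories, remain open.
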